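# On the Global Convergence of an SQP Algorithm that Accepts Every Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential quadratic programming (SQP) methods are usually made globally convergent by testing each step against a merit function, a filter or a funnel. It is shown that the test can be omitted. The trust region SQP iteration, with exact Hessians and the multipliers of its own subproblems, is run with a radius proportional to $k^{-1/3}$ on iteration $k$. Every step is taken, and the objective function is never evaluated. Both equations and inequalities are allowed.

Suppose that the iterates are bounded and that feasibility restoration does not fail. Then some accumulation point is feasible and either is a Kuhn–Tucker point or violates the Mangasarian–Fromovitz condition. No bound on the Hessian matrices is assumed, and any Kuhn–Tucker point of the subproblem may be used. Suppose further that second derivatives are Lipschitz continuous, that active constraint gradients are linearly independent at feasible points, and that the subproblem solutions meet a descent condition, as global solutions do. Then within $O(\varepsilon^{-3/2})$ iterations a subproblem yields a point with Kuhn–Tucker residual at most $\varepsilon$, which is the optimal order even without constraints. Under these conditions the iteration also converges quadratically if an accumulation point satisfies the second order sufficient conditions.

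**Keywords** nonlinear programming, global convergence, SQP, filter, worst case complexity, invariance.

**AMS subject classifications:** 65K05, 90C30, 90C55, 90C60

## 1 Introduction

The filter of Fletcher and Leyffer [8] was devised so that a nonlinear programming (NLP) method need not weigh the objective function $f$ against the constraint violation $h$. Global convergence of a filter–SQP method was proved by Fletcher, Leyffer and Toint [9]. They point out four difficulties with their algorithm.

- Its acceptance test contains the combination $f+\gamma h$. Both their referees objected to this link, and the authors saw no way to avoid it.
- It was not clear how to keep the second order convergence of SQP.
- The Hessian matrices, which depend on multiplier estimates, are assumed to be bounded.
- The possibly nonconvex subproblems must be solved globally.

This paper shows that all four difficulties disappear if the acceptance test is removed and the trust region radius is made to decrease slowly. What remains is the Newton–SQP iteration with a move limit, together with a feasibility restoration phase as in [9]. Its steps do not depend on the scaling of $f$ or of any constraint. By contrast, we show that keeping the filter and setting $\gamma=0$ fails on an open set of problems.

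There are three theorems, all for runs in which the iterates are bounded and restoration does not fail. Theorem 1 recovers the convergence result of [9] without bounded Hessians or global subproblem solutions. Theorems 2 and 3 give an $O(\varepsilon^{-3/2})$ complexity bound and, under second order sufficiency, quadratic convergence. These two require Lipschitz second derivatives, linearly independent active constraint gradients and a descent condition on the subproblem solver, but not strict complementarity. It follows that for almost every smooth problem, in a sense made precise below, all such runs with global subproblem solutions converge quadratically to a strict local minimizer.

The rates come from a property of the SQP iteration itself. Along its iterates the ordinary Lagrangian, with no penalty term, behaves as a descent function up to an error of *third* order in the radius, however the active set changes. The second order errors that cause penalty functions and filters to reject good steps cancel between one iteration and the next.

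Move limits go back to Griffith and Stewart [13]. Diminishing steps are used in place of a merit function in the first order NLP method of Facchinei et al. [6]. For unconstrained problems, a fixed radius of order $\sqrt\varepsilon$ is known to give the order $\varepsilon^{-3/2}$ (see Luenberger and Ye [18]). We build on these ideas. Other related work is compared with ours in Section 5.

## 2 An SQP Algorithm without an Acceptance Test

The problem to be solved is

$$
P:\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le0\ \ (i\in\mathcal I),
$$

with $m$ constraints in all. We write $g=\nabla f$ and $a_i=\nabla c_i$, let $A$ be the matrix with columns $a_i$, and put $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. Steps are measured in a fixed norm $\|\cdot\|$, gradients in the dual norm $\|\cdot\|_*$, and Hessians in the induced norm. The $l_\infty$ norm makes the subproblem a quadratic program (QP), but any norm may be used.

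Let $h(x)$ be the largest violation of a constraint at $x$. A multiplier vector $\lambda$ is *admissible* if $\lambda_i\ge0$ for $i\in\mathcal I$. For such a vector we define the unscaled residual

$$
R(x,\lambda)=\|\nabla_x\mathcal L(x,\lambda)\|_*+h(x)+\max\{|c_i(x)|:\lambda_i\ne0\}, \tag{2.1}
$$

where an empty maximum is zero. This function is lower semicontinuous, and vanishes exactly at Kuhn–Tucker (KT) pairs. Our algorithm uses neither $h$ nor $R$.

In [9], a pair $(h,f)$ is acceptable to a filter entry $(h^{(j)},f^{(j)})$ if $h\le\beta h^{(j)}$ or $f+\gamma h\le f^{(j)}$, where $\beta$ is slightly less than 1. The following example shows that the term $\gamma h$ cannot simply be deleted.

**Example** Minimize $x\in\mathbb R$ subject to $c(x)=0$. Here $c$ is any smooth function with $c'>0$ for which $(c,c',c'')$ equals $(-2,2,-\tfrac15)$ at $0$ and $(1,1,\tfrac1{10})$ at $1$. The Newton map $x\mapsto x-c/c'$ exchanges 0 and 1, and has derivative $\tfrac1{10}$ at both points. From any small positive starting value, the Newton iterates therefore alternate between two strictly decreasing sequences with limits 0 and 1.

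With a zero Hessian matrix and a radius of at least 2, these are the trial points in [9], and actual and predicted reductions agree. A new point near 0 has a lower $f$ than all earlier points. A new point near 1 has a lower $f$ than the earlier points near 1, and about half the violation of those near 0. So if $\gamma=0$ every step is accepted, and feasibility is never approached. All these properties persist under $C^2$-small changes in $f$ and $c$.

We now describe our algorithm. The linearized feasible region at $x$ is

$$
S(x)=\{d:\ c_i+a_i^Td=0\ \ (i\in\mathcal E),\quad c_i+a_i^Td\le0\ \ (i\in\mathcal I)\}.
$$

We call $x$ *$\rho$-compatible* if $S(x)$ contains a vector of norm at most $\rho/2$. The subproblem is that of [9], with $B=\nabla^2_{xx}\mathcal L(x,\lambda)$:

$$
QP(x,\lambda,\rho):\qquad\text{minimize}\ \ q(d)=g^Td+\tfrac12d^TBd\quad\text{subject to}\quad d\in S(x),\ \ \|d\|\le\rho .
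$$

A vector $\mu$ is *complementary at* $s\in S(x)$ if it is admissible and $\mu_i(c_i+a_i^Ts)=0$ for all $i$. A KT point of the subproblem is a feasible $d$ for which

$$
g+Bd+A\mu+\nu=0,\qquad \nu^Td=\rho\|\nu\|_*, \tag{2.2}
$$

for some $\nu$ and some $\mu$ that is complementary at $d$. If $x$ is $\rho$-compatible, the polyhedron $S(x)$ meets the interior of the trust region, so every local minimizer is a KT point.

For any $p\in S(x)$ we have $\mu^TA^T(d-p)=-\mu^T(c+A^Tp)\ge0$. Hence (2.2) implies

$$
-(g+Bd)^T(d-p)\ \ge\ \|\nu\|_*\,(\rho-\|p\|). \tag{2.3}
$$

**Algorithm** Choose any $x^{(1)}$ and any admissible $\lambda^{(1)}$. For $k=1,2,\dots$:

1. If $x^{(k)}$ is not $\rho_k$-compatible, call a restoration phase to replace it by a point that is.
2. Find a KT point $d^{(k)}$ of $QP(x^{(k)},\lambda^{(k)},\rho_k)$, with multipliers $\mu$ and $\nu^{(k)}$.
3. Set $x^{(k+1)}=x^{(k)}+d^{(k)}$ and $\lambda^{(k+1)}=\mu$.

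Throughout the paper the radii are positive numbers such that

$$
\rho_k\to0,\qquad \sum_k\rho_k=\infty,\qquad \tfrac12\le\rho_{k+1}/\rho_k\le2. \tag{2.4}
$$

The choice $\rho_k=\rho^\circ k^{-1/3}$, with any $\rho^\circ>0$, is covered by all three theorems.

Any restoration method is allowed. One that also has no acceptance test is based on the relaxation of Powell [20]. For $\theta\in[0,1]$, define $S_\theta(x)$ like $S(x)$, but with $\theta c_i$ in place of $c_i$ for every violated constraint. On step $j=1,2,\dots$ of the restoration phase,

$$
\text{maximize }\theta\in[0,1]\ \text{ subject to }\ p\in S_\theta(x),\ \ \|p\|\le\rho_k/\sqrt j,\qquad\text{and set }x:=x+p. \tag{2.5}
$$

The phase ends when $x$ is $\rho_k$-compatible. The step always exists, since $0\in S_0(x)$.

Our first lemma expresses the absence of any link between $f$ and $c$.

**Lemma 1** *Replace $f$ by $\alpha f+w^Tc$, where $\alpha>0$ and $w$ is supported on $\mathcal E$. Replace $c$ by $Uc$, where $U$ acts as any nonsingular matrix on the equations and as a positive diagonal matrix on the inequalities. If multipliers are transformed by $U^T\tilde\lambda+w=\alpha\lambda$, then the algorithm with restoration (2.5) can generate exactly the same sequences $\{x^{(k)}\}$ as before.*

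**Proof** The sets $S_\theta(x)$ are unchanged, as are the signs of the inequality multipliers. The Lagrangian is multiplied by $\alpha$, and hence so are $B$ and $g+A\mu$. Thus (2.2) is preserved, with $\alpha\nu$ in place of $\nu$. *q.e.d.*

## 3 A Global Convergence Proof

**Standard Assumptions**

1. The iterates, and the trust regions around them, lie in a compact convex set $X$.
2. The functions $f$ and $c_i$ are of class $C^2$ on an open set containing $X$.

Simple bounds that hold at $x^{(1)}$ are preserved by the steps $d^{(k)}$ and by (2.5), so they can be used to enforce the first assumption. Let $G>0$ and $M>0$ bound the norms of the gradients and Hessians of $f$ and the $c_i$ on $X$. Then

$$
|c_i(x+s)-c_i-a_i^Ts|\le\tfrac12M\|s\|^2\qquad(x,\ x+s\in X). \tag{3.1}
$$

We abbreviate $f_k=f(x^{(k)})$, $R_k=R(x^{(k)},\lambda^{(k)})$ and $r_k=\|\nu^{(k)}\|_*$. Within an iteration we often omit the index $k$.

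The Mangasarian–Fromovitz constraint qualification (MFCQ) is used in its dual form, which also makes sense at infeasible points. It holds at $x$ if $A\mu\neq0$ for every nonzero admissible $\mu$ supported on $\mathcal E\cup\{i:c_i(x)\ge0\}$. Given $\delta>0$, we put

$$
J(x)=\mathcal E\cup\{i\in\mathcal I: c_i(x)\ge-\delta\}.
$$

**Lemma 2** *If MFCQ holds on a compact set $Z\subset X$, then there exist $\kappa,\delta>0$ such that, at every $x\in X$ within distance $\delta$ of $Z$,*

$$
\|\mu\|_1\le\kappa\|A\mu\|_*\quad\text{for all admissible }\mu\text{ supported on }J(x). \tag{3.2}
$$

*If (3.2) holds at $x$, and $\theta\in[0,1]$ satisfies $\theta\kappa h(x)\le\delta/G$, then $S_\theta(x)$ contains a vector of norm at most $\theta\kappa h(x)$.*

**Proof** If the first claim failed for $\kappa=j$, $\delta=1/j$ and every integer $j$, a limit of normalized vectors $\mu$ would contradict MFCQ at a point of $Z$.

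Let $t=\theta\kappa h(x)$, and let $c^\theta$ be the vector of constant terms in $S_\theta(x)$. Suppose that no $p$ with $\|p\|\le t$ satisfies the constraints indexed by $J(x)$. Strict separation of a compact convex set from a closed cone then gives an admissible $\mu$, supported on $J(x)$, with $\mu^Tc^\theta>t\|A\mu\|_*$. But $\mu^Tc^\theta\le\theta h(x)\|\mu\|_1\le t\|A\mu\|_*$ by (3.2). So such a $p$ exists. It satisfies the other constraints because $Gt\le\delta$. *q.e.d.*

**Corollary** *If the iteration (2.5) stays in $X$ and does not terminate, then it has an accumulation point at which MFCQ fails.*

**Proof** Otherwise Lemma 2 applies to its set of accumulation points. Put $t_j=\rho_k/\sqrt j$, and let $h_j>0$ be the violation before step $j$. For large $j$ the lemma gives $\theta\ge\min\{1,t_j/(\kappa h_j)\}$, so by (3.1)

$$
h_{j+1}\le\max\{0,\,h_j-t_j/\kappa\}+\tfrac12Mt_j^2 .
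$$

As $t_j\to0$ and $\sum t_j=\infty$, it follows that $\liminf h_j=0$. The lemma with $\theta=1$ now shows that a $\rho_k$-compatible point is reached, a contradiction. *q.e.d.*

The next lemma shows that a small radius keeps both the infeasibility and the multipliers under control.

**Lemma 3** *Suppose that, for all $k\ge k_0$, (3.2) holds at $x^{(k)}$ and at $x^{(k)}+d^{(k)}$, and that $\rho_k\le\min\{1,\ \delta/G,\ 1/(8\kappa M)\}$. Then restoration is not called for $k>k_0$. Moreover, for*

$$
k\ \ge\ k_1:=k_0+1+\lceil\log_2(1+\|\lambda^{(k_0)}\|_1)\rceil \tag{3.3}
$$

*we have $\|\lambda^{(k)}\|_1\le8\kappa G+2$ and*

$$
R_{k+1}\le r_k+C\rho_k,\qquad f_{k+1}\le f_k-\tfrac12\rho_kr_k+C\rho_k^2, \tag{3.4}
$$

*where $C$ depends only on $G$, $M$ and $\kappa$.*

**Proof** Let $k>k_0$. By (3.1) and (2.4), the point $x=x^{(k-1)}+d^{(k-1)}$ has $h(x)\le2M\rho_k^2$. Lemma 2 provides

$$
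p\in S(x)\quad\text{with}\quad\|p\|\le2\kappa M\rho_k^2\le\rho_k/4, \tag{3.5}
$$

so restoration is not called.

For $k\ge k_0$, use (2.3) with a vector $p$ of norm at most $\rho/2$. This gives $r_k\le3\|g+Bd\|_*$, and hence $\|A\lambda^{(k+1)}\|_*\le4\|g+Bd\|_*$. If $\lambda_i^{(k+1)}\ne0$, then $c_i=-a_i^Td\ge-\delta$. Thus (3.2) applies, and

$$
\|\lambda^{(k+1)}\|_1\le4\kappa\big(G+\rho M(1+\|\lambda^{(k)}\|_1)\big)\le4\kappa G+\tfrac12+\tfrac12\|\lambda^{(k)}\|_1 .
$$

By induction, $\|\lambda^{(k)}\|_1\le8\kappa G+1+2^{k_0-k}\|\lambda^{(k_0)}\|_1$. This proves the multiplier bound, and so bounds $B$ for $k\ge k_1$.

For these $k$, (2.2) gives $\nabla_x\mathcal L(x^{(k+1)},\lambda^{(k+1)})=-\nu+O(\rho)$. The other terms of $R_{k+1}$ are $O(\rho^2)$ by (3.1). Finally, (2.3) with the vector (3.5) gives $g^Td\le-\frac12\rho r_k+O(\rho^2)$, and $f_{k+1}=f_k+g^Td+O(\rho^2)$. *q.e.d.*

**Theorem 1** *Under the standard assumptions, one of the following occurs.*

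- (A) *A restoration phase fails to find a compatible point.*
- (B) *There is a feasible accumulation point at which MFCQ fails.*
- (C) *Restoration is called finitely often, the multipliers and Hessian matrices are bounded, all accumulation points are feasible, and at least one is a KT point.*

*In case (C), if (B) does not also occur, every accumulation point is a KT point provided that either $\sum\rho_k^2<\infty$ or the set of values of $f$ at KT points contains no interval.*

**Proof** Suppose that neither (A) nor (B) occurs. Compatibility gives $h(x^{(k)})\le G\rho_k/2$, so the compact set $Z$ of accumulation points is feasible, and MFCQ holds on it. Both $x^{(k)}$ and $x^{(k)}+d^{(k)}$ approach $Z$. Lemmas 2 and 3 therefore apply, and after enlarging $C$ we have

$$
f_{k+1}\le f_k-\tfrac12\rho_kR_{k+1}+C\rho_k^2\qquad(k\ge k_1). \tag{3.6}
$$

As $f$ is bounded on $X$, (2.4) forces $\liminf R_k=0$. The multipliers are bounded, so a subsequence converges to a KT pair. This proves (C).

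Now let $\bar x$ be an accumulation point that is not a KT point. By lower semicontinuity and the multiplier bound, there exist $\eta,t>0$ such that $R_{k+1}\ge\eta$ whenever $k$ is large and $\|x^{(k)}-\bar x\|\le2t$. For all sufficiently large $k$ of this kind,

$$
f_{k+1}\le f_k-\tfrac14\eta\rho_k. \tag{3.7}
$$

Since $\sum\rho_k=\infty$, the iterates leave this ball after each visit to the concentric ball of radius $t$. There are infinitely many such passages, and each lowers $f$ by at least $\eta t/4$. Hence $\{f_k\}$ does not converge. By (3.6), this is impossible if $\sum\rho_k^2<\infty$.

Under the alternative hypothesis, choose a number $v$ strictly between $\liminf f_k$ and $\limsup f_k$ that is not the value of $f$ at a KT point. Infinitely many $k$ satisfy $f_k\le v<f_{k+1}$. The corresponding iterates accumulate at a point where $f=v$, which is not a KT point. This contradicts (3.7) for that point. *q.e.d.*

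If $\rho_k=\rho^\circ k^{-1/2}$, summing (3.6) over $K\le k<2K$ gives a residual of order $K^{-1/2}$. The next section obtains a better order from a larger radius.

## 4 Global and Local Rates of Convergence

In this section we suppose that restoration does not fail, and we add three assumptions to the standard ones.

**Further Assumptions**

3. The Hessians of $f$ and the $c_i$ are Lipschitz continuous on $X$, with constant $M$.
4. At every feasible point of $X$, the gradients of the equations and active inequalities are linearly independent (LICQ).
5. Each $d^{(k)}$ satisfies the descent condition defined next.

A *hot start* $\bar p$ is a shortest vector in $S(x^{(k)})$ for which $c_i+a_i^T\bar p=0$ whenever $\lambda_i^{(k)}\ne0$. If one exists, we fix it. The *descent condition* applies only when $\bar p$ exists and $\|\bar p\|\le\rho/4$. It requires that there be a point $s^{(k)}\in S(x^{(k)})$, and a vector $\mu^{(k)}$ complementary at $s^{(k)}$, such that

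$$
\|s^{(k)}\|\le\tfrac12\rho,\qquad q(s^{(k)})\le q(\bar p),\qquad q(\bar p)-q(d^{(k)})\ge\tfrac1{48}\,\rho\,\|g+Bs^{(k)}+A\mu^{(k)}\|_* . \tag{4.1}
$$

This takes the place of the usual Cauchy condition. It involves only the data of the subproblem, and it can be met by local descent.

**Lemma 4** *Let $\|\bar p\|\le\rho/4$. The projected gradient process described in the proof ends at, or converges to, a feasible point $s^\dagger$ of the subproblem such that every $d$ with $q(d)\le q(s^\dagger)$ satisfies the descent condition. In particular, global solutions satisfy it.*

**Proof** Take a positive $b\ge8(\|g\|_*/\rho+\|B\|)$ and put $s_0=\bar p$. Let $s_{j+1}$ minimize $\nabla q(s_j)^T(s-s_j)+b\|s-s_j\|^2$ over $S(x)$, and put $t_j=\|s_{j+1}-s_j\|$. The minimum value is at most zero. So, while $\|s_j\|\le\rho$,

$$
t_j\le\rho/8,\qquad q(s_{j+1})\le q(s_j)-\tfrac12bt_j^2 .
$$

The optimality conditions give a $\mu$, complementary at $s_{j+1}$, with $\|\nabla q(s_j)+A\mu\|_*=2bt_j$. Hence $\|\nabla q(s_{j+1})+A\mu\|_*\le3bt_j$.

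Stop as soon as $\sum t_j\ge\rho/8$. All the points then have norm at most $\rho/2$. If $s^\dagger$ is the last point and $t_l$ the shortest step, then $q(\bar p)-q(s^\dagger)\ge bt_l\rho/16$. Thus (4.1) holds with $s^{(k)}=s_{l+1}$.

If the process never stops, it converges to some $s^\dagger$, and $t_j\to0$. Some active set recurs infinitely often, and finitely generated cones are closed. Hence $\nabla q(s^\dagger)+A\mu=0$ for some $\mu$ complementary at $s^\dagger$, and we take $s^{(k)}=s^\dagger$. *q.e.d.*

By LICQ and the compactness argument of Lemma 2, there exist $\kappa,\delta>0$ such that, whenever $x\in X$ and $h(x)\le\delta$,

$$
\|y\|_1\le\kappa\|Ay\|_*\quad\text{for all }y\text{ supported on }J(x). \tag{4.2}
$$

By duality it follows that, for any right hand sides $b_i$,

$$
a_i^Tw=b_i\ \ (i\in J(x))\quad\text{has a solution with}\quad\|w\|\le\kappa\max_i|b_i|. \tag{4.3}
$$

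Choose $k_0$ so that $\rho_k\le\bar\rho$ for $k\ge k_0$. Here $\bar\rho$ satisfies the bound of Lemma 3, the bound $2M\bar\rho^2\le\delta$, and one further bound imposed in Lemma 6. It depends only on $G,M,\kappa,\delta$, as do the constants $C$ in Lemmas 5–7. Lemma 3 then applies, and we define $k_1$ by (3.3).

Let $k\ge k_1$. By (3.1), $|c_i(x^{(k)})|\le2M\rho^2$ if $i\in\mathcal E$, if constraint $i$ is violated, or if $\lambda_i^{(k)}\ne0$. In particular, $\lambda^{(k)}$ is supported on $J(x^{(k)})$. Apply (4.3) with $b_i=-c_i$ for these indices and $b_i=0$ for the others. Constraints outside $J(x^{(k)})$, and their linearizations, hold throughout the trust region. Hence a hot start exists, and

$$
\|\bar p\|\le2\kappa M\rho^2\le\rho/4. \tag{4.4}
$$

We may therefore define $D_k=q(\bar p)-q(d^{(k)})$, which is nonnegative by (4.1). For $k>k_1$ we put

$$
\Delta_k=D_k+D_{k-1}.
$$

**Lemma 5** *Let $k>k_1$. Then*

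$$
r_k+R_k\le C(\Delta_k/\rho+\rho). \tag{4.5}
$$

*If $s\in S(x)$, $\|s\|\le\rho$, $\mu$ is complementary at $s$, and $z=\|g+Bs+A\mu\|_*$, then*

$$
\|\mu-\lambda\|_1\le C(z+R_k+\rho),\qquad R(x+s,\mu)\le z+C\|s\|\big(\|s\|+\|\mu-\lambda\|_1\big). \tag{4.6}
$$

*In particular, the point $\hat x^{(k)}=x^{(k)}+s^{(k)}$ satisfies*

$$
\|\mu^{(k)}-\lambda^{(k)}\|_1\le C(\Delta_k/\rho+\rho),\qquad R(\hat x^{(k)},\mu^{(k)})\le C(\Delta_k/\rho+\rho^2). \tag{4.7}
$$

**Proof** Put $v=d-\bar p$. By (2.3),

$$
D_k=-(g+Bd)^Tv+\tfrac12v^TBv\ \ge\ \tfrac12\rho r_k+\tfrac12v^TBv. \tag{4.8}
$$

Hence $r_k\le2D_k/\rho_k+C\rho_k$. The same holds for $k-1$, and (4.5) follows from (3.4) and (2.4).

Both $\mu$ and $\lambda$ are supported on $J(x)$, and $\|A(\mu-\lambda)\|_*\le z+\|Bs\|_*+R_k$. So (4.2) gives the first bound in (4.6). For the second, Taylor's theorem gives

$$
\begin{aligned}
\nabla_x\mathcal L(x+s,\mu)&=\nabla_x\mathcal L(x+s,\lambda)+A(x+s)(\mu-\lambda)\\
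&=g+Bs+A\mu+O\big(\|s\|^2+\|s\|\,\|\mu-\lambda\|_1\big).
\end{aligned}
$$

The other terms in (2.1) are $O(\|s\|^2)$ by (3.1). Finally, (4.7) follows because (4.1) gives $z\le48\Delta_k/\rho$. *q.e.d.*

The central estimate concerns the values $\mathcal L_k=\mathcal L(x^{(k)},\lambda^{(k)})$.

**Lemma 6** *For $k>k_1$, the quantity $V_k=\mathcal L_k+\frac12D_{k-1}$ satisfies $|V_k-f_k|\le C\rho_k$ and*

$$
V_{k+1}\le V_k-\tfrac14\Delta_k+C\rho_k^3. \tag{4.9}
$$

**Proof** The first claim holds because $\lambda^Tc=O(\rho^2)$ and $D_{k-1}=O(\rho)$.

Write $\mu=\lambda^{(k+1)}$, and expand $\mathcal L(\cdot,\mu)$ about $x$. Since $\mu^T(c+A^Td)=0$,

$$
\begin{aligned}
\mathcal L_{k+1}&=f_k+g^Td+\tfrac12d^T\nabla^2_{xx}\mathcal L(x,\mu)\,d+O(\rho^3)\\
&=f_k+q(d)+O\big(\rho^2\|\mu-\lambda\|_1+\rho^3\big).
\end{aligned}
$$

The hot start satisfies $\lambda^T(c+A^T\bar p)=0$. Together with (4.4), this gives

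$$
\mathcal L_k=f_k+g^T\bar p-(g+A\lambda)^T\bar p=f_k+q(\bar p)+O(\rho^2R_k+\rho^4).
$$

Subtract these equations, and use (4.6) with $s=d$ and $z=r_k$, followed by (4.5):

$$
\mathcal L_{k+1}-\mathcal L_k\le-D_k+C\rho^2(r_k+R_k+\rho)\le-D_k+C'\rho\Delta_k+C'\rho^3 .
$$

We require $C'\bar\rho\le\frac14$. Adding $\frac12(D_k-D_{k-1})$ to both sides then gives (4.9). *q.e.d.*

One more lemma is needed to interpret global solutions of the subproblem. On iteration $k$, say that a step $s$ and a point $y$ *match* if

$$
c_i(y)=c_i+a_i^Ts\ \ (i\in J(x))\qquad\text{and}\qquad\|y-x-s\|\le\kappa M\rho^2 .
$$

Recall that $\kappa M\rho^2\le\rho/8$.

**Lemma 7** *Let $k>k_1$. Every $y$ with $\|y-x\|\le\frac34\rho$ matches some $s$, and every $s$ with $\|s\|\le\frac34\rho$ matches some $y$. For such a pair, $y$ is feasible in $P$ if and only if $s\in S(x)$, and*

$$
|f(y)-f_k-q(s)|\le C\rho^2(R_k+\rho). \tag{4.10}
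$$

**Proof** Given $y$, correct $y-x$ by means of (3.1) and (4.3).

Given $s$, put $y_0=x+s$, and let $b_j$ be the vector with components $c_i(y_j)-c_i-a_i^Ts$, $i\in J(x)$. Put $y_{j+1}=y_j-w_j$, where $w_j$ solves (4.3) with right hand side $b_j$. Then $\|b_0\|_\infty\le\frac12M\rho^2$, and

$$
\|b_{j+1}\|_\infty\le M\rho\|w_j\|\le\tfrac12\|b_j\|_\infty
$$

while the points stay within $\rho$ of $x$. By induction they do so, and $\sum\|w_j\|\le\kappa M\rho^2$. Their limit matches $s$.

The feasibility claim holds because constraints outside $J(x)$ play no part in the trust region. Finally,

$$
\mathcal L(y,\lambda)=\mathcal L_k+(g+A\lambda)^Ts+\tfrac12s^TBs+O\big(\rho^2(R_k+\rho)\big).
$$

Subtracting $\lambda^Tc(y)=\lambda^T(c+A^Ts)$ gives (4.10). *q.e.d.*

**Theorem 2** *Let Assumptions 1–5 hold, let restoration not fail, and let $0<\rho_-\le k^{1/3}\rho_k\le\rho_+$ for all $k$. There is a constant $C$, depending only on $G,M,\kappa,\delta,\rho_-,\rho_+$ and $\max_Xf-\min_Xf$, such that for every $K>k_1$ at least half of the indices $K\le k<2K$ have the following properties.*

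(a) *$R(\hat x^{(k)},\mu^{(k)})\le CK^{-2/3}$ and $\|\mu^{(k)}\|_1\le C$.*

(b) *If $d^{(k)}$ is a global solution, then*

$$
u^T\nabla_{xx}^2\mathcal L(\hat x^{(k)},\mu^{(k)})\,u\ge-CK^{-1/3}\|u\|^2
$$

*whenever $a_i(\hat x^{(k)})^Tu=0$ for all $i\in\mathcal E$ and all $i$ with $c_i(\hat x^{(k)})\ge-2G\rho_k$.*

(c) *If $d^{(k)}$ is a global solution, then there is a feasible point $\hat y$ within $CK^{-2/3}$ of $\hat x^{(k)}$ such that $f(y)\ge f(\hat y)-C/K$ for every feasible $y$ with $\|y-\hat y\|\le\rho_k/8$.*

**Proof** Sum (4.9) over $K\le k<2K$. On this range $\sum\rho_k^3\le\rho_+^3$, so $\sum\Delta_k\le C_1$ for a constant $C_1$ of the stated kind. The terms are nonnegative, so at least half of them satisfy $\Delta_k\le2C_1/K=O(\rho_k^3)$. Fix such an index. Then (4.7) gives (a). By (4.5) and (4.7), both $R_k$ and $\|\mu^{(k)}-\lambda\|_1$ are $O(\rho)$.

For (b), let $J'=\mathcal E\cup\{i:c_i(x)\ge-G\rho\}$, which is a subset of $J(x)$. If $u'$ is a unit vector with $a_i^Tu'=0$ for $i\in J'$, then both points $\bar p\pm\frac12\rho u'$ are feasible in the subproblem. Global optimality gives

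$$
\tfrac14\rho^2u'^TBu'=q(\bar p+\tfrac12\rho u')+q(\bar p-\tfrac12\rho u')-2q(\bar p)\ge-2D_k,
$$

so $u'^TBu'\ge-C\rho$. A vector $u$ as in (b) satisfies $|a_i^Tu|\le M\rho\|u\|$ for $i\in J'$. By (4.3), it lies within $\kappa M\rho\|u\|$ of a vector orthogonal to these $a_i$. Also, the Hessian in (b) differs from $B$ by $O(\rho)$. This proves (b).

For (c), let $\hat y$ match $s^{(k)}$, so that $\hat y$ is feasible and $\|\hat y-x\|\le\frac58\rho$. A feasible $y$ within $\rho/8$ of $\hat y$ matches some $s$ that is feasible in the subproblem. Therefore

$$
q(s)\ge q(d)=q(\bar p)-D_k\ge q(s^{(k)})-D_k .
$$

Two applications of (4.10) give $f(y)\ge f(\hat y)-C\rho^3$. *q.e.d.*

Thus a residual of at most $\varepsilon$ is obtained within $2k_1+O(\varepsilon^{-3/2})$ iterations. Neither $k_1$ nor the total cost of restoration depends on $\varepsilon$. The constant $C$ does not involve $n$ or $m$ explicitly. For the Euclidean norm, the exponent $3/2$ cannot be improved in a dimension-independent bound, even without constraints (Carmon et al. [3]).

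The point $\hat x^{(k)}$ costs no further evaluations, since Lemma 4 obtains it from the subproblem. That process may be cut short once $3bt_j\le\rho^2$, which leaves (4.7) intact. The iterate $x^{(k+1)}$ can itself be used in (a), with $\lambda^{(k+1)}$, whenever $\rho r_k=O(D_k)$. By (4.8) this is so if $B$ is positive semi-definite. It is also so for global solutions when $\mathcal I$ is empty, because $\bar p\pm\frac12v$ are then feasible, and hence $v^TBv\ge-8D_k$.

We turn to local convergence. Let $(x^*,\lambda^*)$ be a KT pair, and let $\mathcal A^*$ consist of $\mathcal E$ and the active inequalities. A direction $u$ is *critical* if $a_i(x^*)^Tu\le0$ for all $i\in\mathcal A^*$, with equality when $i\in\mathcal E$ or $\lambda_i^*>0$. The second order sufficient condition is that $u^T\nabla^2_{xx}\mathcal L(x^*,\lambda^*)u>0$ for all nonzero critical $u$.

This condition makes $x^*$ a strict local minimizer. Together with LICQ, it implies the error bound

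$$
\|x-x^*\|+\|\lambda-\lambda^*\|_1\le C\,R(x,\lambda) \tag{4.11}
$$

for all $(x,\lambda)$ near $(x^*,\lambda^*)$ with $\lambda$ admissible. This is the bound of Hager and Gowda [14], usually stated with the smaller complementarity terms $|\min(\lambda_i,-c_i)|$. From here on, constants may depend on $x^*$.

**Theorem 3** *Let Assumptions 1–5 hold, let restoration not fail, and let $\sum\rho_k^2=\infty$. Suppose that some accumulation point $x^*$ is a KT point satisfying the second order sufficient condition. Then the trust region is inactive for all large $k$, and the whole sequence $(x^{(k)},\lambda^{(k)})$ converges Q-quadratically to $(x^*,\lambda^*)$.*

**Proof** If $\|x-x^*\|$ and $R(x,\lambda)$ are small, then $\lambda$ is close to $\lambda^*$ by (4.2). So we can choose $t>0$ such that (4.11) holds whenever $x\in X$, $\|x-x^*\|\le2t$ and $R(x,\lambda)\le t$. We also take $t$ so small that $f(y)>f(x^*)$ for all feasible $y\neq x^*$ within $t$ of $x^*$.

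Fix a small $\eta>0$. Suppose that $k$ is large, $\|x^{(k)}-x^*\|\le t$ and $\Delta_k\le\eta\rho_k^2$. Then (4.7) and (4.11) place $(\hat x^{(k)},\mu^{(k)})$ within $\rho_k/4$ of $(x^*,\lambda^*)$. Using (4.1) and (4.7) again, we obtain

$$
\|x^{(k)}-x^*\|\le\tfrac34\rho_k,\qquad\|\lambda^{(k)}-\lambda^*\|_1\le\Gamma\rho_k \tag{4.12}
$$

for some constant $\Gamma>0$.

We show first that (4.12) holds infinitely often. If it does not, then (4.9) gives $V_{k+1}\le V_k-\frac18\eta\rho_k^2$ for all large $k$ with $\|x^{(k)}-x^*\|\le t$. Take a subsequence converging to $x^*$. Since $V_k$ is bounded and $\sum\rho_k^2=\infty$, each member is followed by a first iterate outside this ball, at which $V$ is no larger. These iterates accumulate at a feasible $y$ with $\|y-x^*\|=t$. As $V_k-f_k\to0$, we get $f(y)\le f(x^*)$, a contradiction.

Next we show that $\|d^{(k)}\|<\rho_k$ for all large $k$ satisfying (4.12). For such $k$, (3.1) and (4.3) give a vector $p=x^*-x+O(\rho^2)$ with $c_i+a_i^Tp=0$ for all $i\in\mathcal A^*$. Then $p\in S(x)$ and $\|p\|\le\frac78\rho$. Expanding $\nabla_x\mathcal L(x^*,\lambda^*)=0$ about $x$, and using (4.12), gives $g+Bp=-A\lambda^*+O(\rho^2)$. With $v=d-p$, inequality (2.3) now yields

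$$
\sum_{i\in\mathcal A^*}(-\lambda_i^*a_i^Tv)+v^TBv\le O(\rho^3). \tag{4.13}
$$

For $i\in\mathcal A^*$, the quantity $a_i^Tv=c_i+a_i^Td$ is zero for equations and nonpositive for inequalities. So every term of the sum is nonnegative.

Suppose that $\|d\|=\rho$ for infinitely many of these $k$. Then $\|v\|\ge\rho/8$, and we let $u$ be an accumulation point of $v/\|v\|$. Dividing (4.13) by $\|v\|$ shows that $u$ is critical. Dropping the sum and dividing by $\|v\|^2$ shows that $u^T\nabla^2_{xx}\mathcal L(x^*,\lambda^*)u\le0$. This contradicts the sufficient condition.

Finally, let $k$ be a large index satisfying (4.12), and put $e_k=\|x^{(k)}-x^*\|+\|\lambda^{(k)}-\lambda^*\|_1$. As $\|d\|<\rho$, we have $\nu=0$. Hence (4.6) with $z=0$, together with (4.11), gives

$$
e_{k+1}\le C\|d\|\,(e_k+e_{k+1}).
$$

Because $\|d\|\le\rho_k$ is small, it follows that $e_{k+1}\le2C\|d\|e_k\le e_k$. Therefore $\|d\|\le2e_k$ and $e_{k+1}\le4Ce_k^2$. In particular $e_{k+1}=O(\rho_k^2)$, so (4.12) holds for $k+1$. The theorem follows by induction. *q.e.d.*

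The second order hypothesis can be removed for almost all problems, by an argument of the kind introduced by Spingarn and Rockafellar [21].

**Corollary** *Let $f$ and $c$ be of class $C^\infty$ on $\mathbb R^n$. For almost every $(v,w)\in\mathbb R^n\times\mathbb R^m$, the problem with objective $f(x)-v^Tx$ and constraint functions $c(x)-w$ has the following property. Let the algorithm be run from any starting pair, with $\rho_k=\rho^\circ k^{-1/3}$ and global subproblem solutions. If the iterates are bounded and restoration does not fail, then $x^{(k)}$ converges to a strict local minimizer, and $(x^{(k)},\lambda^{(k)})$ converges Q-quadratically.*

**Proof** For each index set $J\supset\mathcal E$, let $\Phi_J(x,\lambda_J)=(g+A_J\lambda_J,\ c_J)$. By Sard's theorem, almost every $(v,w)$ has the following three properties for all $J$.

- The vector $w_J$ is a regular value of $c_J$. This gives LICQ at all feasible points.
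- The vector $(v,w_J)$ is a regular value of $\Phi_J$. This makes the reduced Hessian nonsingular at every KT point.
- The vector $(v,w_J)$ is not in the image under $\Phi_J$ of any hyperplane $\lambda_j=0$. This gives strict complementarity.

Assumptions 1–5 then hold for a suitable $X$. By Theorem 2(a), a subsequence of $(\hat x^{(k)},\mu^{(k)})$ converges to a KT pair $(x^*,\lambda^*)$, and $x^*$ is an accumulation point of the iterates. By LICQ, the null space of the gradients indexed by $\mathcal A^*$ varies continuously near $x^*$. So Theorem 2(b) shows that the reduced Hessian at $x^*$ is positive semi-definite, and hence positive definite. With strict complementarity this is the second order sufficient condition, and Theorem 3 applies. *q.e.d.*

## 5 Discussion

The results show that an acceptance test is not needed for global convergence, for the optimal order of complexity, or for quadratic convergence. They do not show that such tests are of no practical value, and we report no numerical experiments. The early iterations are uncontrolled. If $\rho^\circ$ is too large, about $(\rho^\circ/\bar\rho)^3$ of them pass before the estimates apply, and (3.3) adds the logarithm of whatever multiplier they produce. LICQ is used in an essential way in Lemmas 5 and 6, and under MFCQ alone we have proved only the weaker estimate (3.6).

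The radii need not be fixed in advance, because the proofs use only the sequence that actually occurs. Any rule may be used to halve, keep or double the radius, provided that the result is clipped to the interval $[\rho_-k^{-1/3},\rho_+k^{-1/3}]$, which can be very wide. In particular, a filter based on pure dominance, with no envelope, can be used to steer the radius without any loss of the guarantees.

The difficulties listed in Section 1 have been studied separately in methods that do test their steps. Fast local convergence of filter methods was obtained by Wächter and Biegler [23] with second order corrections. It was also obtained by Ulbrich [22], who places the Lagrangian in the filter, an idea that anticipates its role in Lemma 6. Xue and Liu [24] describe a multidimensional filter whose acceptance criteria do not contain the link. Gould and Toint [10] replace the filter by a funnel. Invariance under transformations of the constraints is the aim of the affine covariant method of Lubkoll, Schiela and Weiser [17].

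Among methods that do not evaluate $f$, those of Facchinei et al. [6], Fang et al. [7] and Gratton and Toint [12] handle nonlinear constraints, with guarantees of the kind associated with first order methods. Gratton, Jerad and Toint [11] attain the order $\varepsilon^{-3/2}$ without function values for unconstrained problems. The argument in the last part of Theorem 1 is familiar from stochastic approximation.

As regards complexity for constrained problems, the two-phase methods in [1] and [4] give the order $\varepsilon^{-2}$ with second derivatives when the primal and dual tolerances are equal. The book [4] also uses optimality measures like that of Theorem 2(c). For inequalities, Hinder and Ye [15] obtain $\varepsilon^{-7/4}$ for Fritz John points. Jiang et al. [16] obtain the same order for KT points under LICQ, using only gradients and strictly feasible iterates.

The closest complexity results are two that reach the order $\varepsilon^{-3/2}$. Nabou and Necoara [19] treat inequalities by a feasible method whose subproblems contain regularized Taylor models of the constraints. Dimou and O'Neill [5] treat equations, and also prove quadratic convergence, using cubic regularization, an $l_1$ merit function and second order corrections. Theorem 2 covers equations and inequalities together, with linearized constraints and none of these devices. We know of no earlier bound of this order for the ordinary SQP step on such problems. The local quadratic rate without strict complementarity is due to Bonnans [2]. What Theorem 3 adds is that the global iteration enters this regime and stays in it.
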